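\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\RBM}{\operatorname{RBM}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\soft}{\operatorname{sp}}

\begin{document}

\title{When Does a Product of Mixtures\\ Approximate a Mixture of Products?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare restricted Boltzmann machines (RBMs) and mixtures of product distributions as approximators of one another. Mixtures are known to need exponentially many components to represent RBMs. We show that there is no exponential gap in the opposite direction once a small error is allowed. Every mixture of $k$ product distributions of $n$ binary variables is within Kullback-Leibler divergence $\epsilon$ of an RBM whose number of hidden units and whose parameters are quasi-polynomial in $nk/\epsilon$. No assumption is made on the overlap of the mixture components. We also show that quasi-polynomial total weight is necessary, and that uniform approximation of the log-probabilities can require total weight $\exp(k^{\Omega(1)})$. The construction combines a switching inequality for reciprocals of mixtures with a large deviation bound on near ties among linear statistics.
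\end{abstract}

\section{Introduction}

A model with hidden variables can explain an observation by one cause out of many, or by many causes acting together. The mixture of products $\Mcal_{n,k}$ is the basic model of the first kind. It has $n$ binary visible variables and one hidden variable with $k$ states. The restricted Boltzmann machine $\RBM_{n,m}$ is the basic model of the second kind. It has $m$ binary hidden variables, and its distributions are entry-wise products of $m$ two-component mixtures~\cite{Hinton}.

Mont\'ufar and Morton~\cite{MM} asked which of the two models is the better approximator. They proved that $\Mcal_{n,k}$ contains $\RBM_{n,m}$ only if $k$ is exponential in $\min\{n,m\}$. They also proved that $\RBM_{n,m}$ does not in general contain the mixture model $\Mcal_{n,m+1}$, which has the same number of parameters. This leaves two possibilities. Each model might have an exponential advantage on its own class of targets, or RBMs might be able to imitate all small mixtures. We study the following problem.

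\begin{problem}\label{prob}
How large does an RBM have to be in order to approximate every distribution in $\Mcal_{n,k}$, and vice versa?
\end{problem}

We measure errors by the Kullback-Leibler divergence $D(p\|q)=\sum_x p(x)\log(p(x)/q(x))$, the loss in expected log-likelihood when $q$ is used for data from $p$. Our answer to the title question is that a quasi-polynomial RBM is always enough.

\begin{theorem}\label{thm:main}
There is an absolute constant $\gamma$ with the following property. For all $n,k\geq1$, $0<\epsilon\leq\frac12$, and $p\in\Mcal_{n,k}$, there is an RBM distribution $q$ with $D(p\|q)\leq\epsilon$ whose number of hidden units and whose parameters are at most
\[
\exp\big(\gamma\log^{27}(nk/\epsilon)\big)
\]
in absolute value. If all mixture weights of $p$ and all one-variable marginal probabilities of its components are at least $\epsilon/(nk)$, then in addition $q(x)\leq e^{\epsilon}p(x)$ for all $x$.
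\end{theorem}

We have not optimized the exponent. By Pinsker's inequality, the theorem has a consequence for arbitrary target distributions. Whatever total variation error a $k$-mixture achieves, an RBM of the stated size achieves it too, up to an additional $\sqrt{\epsilon/2}$. In contrast, mixtures need exponentially many components to come within bounded divergence of some small RBMs (Proposition~\ref{prop:converse}).

The bound in Theorem~\ref{thm:main} cannot be made polynomial, and the pointwise estimate has no two-sided analogue. Write $\|W\|_1$ for the \emph{total weight} of an RBM, the sum of the absolute values of its interaction weights.

\begin{theorem}\label{thm:lower}\mbox{}
\begin{enumerate}
\item There is a sequence of mixtures $p\in\Mcal_{n,k}$ and accuracies $\epsilon$, with $k\to\infty$, such that every RBM distribution $q$ with $D(p\|q)\leq\epsilon$ has $\|W\|_1\geq\exp(\Omega(\log^2(nk/\epsilon)))$.
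\item There is a sequence of strictly positive mixtures $p\in\Mcal_{n,k}$, with $n\leq k\to\infty$, such that every RBM distribution $q$ with $\|\log q-\log p\|_\infty\leq\frac1{10}$ has $\|W\|_1\geq\exp(k^{\Omega(1)})$.
\end{enumerate}
\end{theorem}

Thus, when both hidden units and weights are counted, the cost of approximating mixtures by RBMs is quasi-polynomial and not polynomial. Like the lower bound of Martens, Chattopadhyay, Pitassi, and Zemel~\cite{Martens} for the inner product distribution, Theorem~\ref{thm:lower} does not bound the number of hidden units when the weights are unrestricted.

Earlier work covers special mixtures. Mont\'ufar, Rauh, and Ay~\cite{MRA} showed that $k-1$ hidden units represent $k$ product distributions with disjoint supports. For overlapping components, the bounds known to us are exponential in $n$ or in $k$. Universal approximation~\cite{LB,MR} uses $2^{n-O(\log n)}$ hidden units. The simulations of feedforward networks in~\cite{Martens,GHY,GZY}, applied after rounding the $k$ log-likelihoods, give $(nk/\epsilon)^{O(k)}$. The survey~\cite{Review} discusses these questions and the related problem of exact inclusion, which we do not address.

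The closest analytic result is due to Gatmiry, Kelner, and Lee~\cite{GKL}. They approximate the score of a mixture of identity-covariance Gaussians by \emph{piecewise} polynomials of polylogarithmic degree; see also~\cite{CKS}. Two further difficulties arise for RBMs. An RBM adds the contributions of all its hidden units, so it cannot first decide which piece to use. Also, an overestimate of $\log p$ on a set of tiny probability can absorb all the mass after normalization. We therefore construct a function that lies below a regularized version of $\log p$ everywhere and is close to it on average. This plan is modeled on the one-sided approximation of Boolean circuits by Bazzi, Razborov, and Braverman~\cite{Bazzi,Razborov,Braverman}. The main new ingredient is a test for closeness to a given component that fails so rarely that its large values at the points of failure do no harm.

\bigskip

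Section~\ref{sec:models} defines the models and reduces the problem to one about sums of ridge functions. Section~\ref{sec:reciprocals} approximates reciprocals of mixtures near a single component. Section~\ref{sec:ties} bounds the number of near ties among linear statistics, and Section~\ref{sec:windows} uses this to build the tests. Section~\ref{sec:minorants} combines these results. Section~\ref{sec:relative} returns to Problem~\ref{prob} and proves Theorems~\ref{thm:main} and~\ref{thm:lower}. Section~\ref{sec:discussion} discusses consequences and open cases.

\section{Mixtures, RBMs, and ridge functions}\label{sec:models}

Distributions are defined on $\{0,1\}^n$, and logarithms are natural. The \emph{slopes} of an affine function are the coefficients of $x_1,\dots,x_n$. We write $\soft(s)=\log(1+e^s)$ and $[s]_+=\max\{s,0\}$, and note that $0\leq\soft(s)-[s]_+\leq e^{-|s|}$. Constants implied by $O$ and $\Omega$ are absolute.

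\begin{definition}
A \emph{product distribution} is one under which $x_1,\dots,x_n$ are independent. The model $\Mcal_{n,k}$ consists of the convex combinations of $k$ product distributions.
\end{definition}

\begin{definition}
An \emph{RBM distribution} with $m$ hidden units is a distribution of the form
\begin{equation}\label{eq:rbm}
\log q(x)=\text{const}+B^\top x+\sum_{j\in[m]}\soft(W_jx+C_j),
\end{equation}
where $W\in\R^{m\times n}$ has rows $W_j$, $B\in\R^n$, and $C\in\R^m$. The model $\RBM_{n,m}$ is the closure of the set of these distributions.
\end{definition}

It is convenient to have a measure of complexity that behaves well under multiplication.

\begin{definition}
A \emph{ridge function} is a function $x\mapsto\psi(\alpha^\top x)$, with \emph{direction} $\alpha\in\Z^n$ and bounded $\psi\colon\Z\to\R$. The \emph{size} of $f\colon\{0,1\}^n\to\R$ is
\[
\size(f)=\inf\Big\{\sum_t(1+\|\alpha_t\|_1)\max\{1,\|\psi_t\|_\infty\}\colon\ f(x)=\sum_t\psi_t(\alpha_t^\top x)\Big\}.
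\]
\end{definition}

\begin{lemma}\label{lem:size}
Size is subadditive and submultiplicative, and $\|f\|_\infty\leq\size(f)$. A polynomial $f$ of degree at most $\Delta$ has size at most $(\Delta+1)(n+1)^\Delta\max\{1,\|f\|_\infty\}$.
\end{lemma}

\begin{proof}
Subadditivity and the bound on $\|f\|_\infty$ are immediate. The values of $\alpha^\top x$ lie among $1+\|\alpha\|_1$ consecutive integers. Hence, for $\beta=\alpha+(1+\|\alpha\|_1)\alpha'$, the value of $\beta^\top x$ determines both $\alpha^\top x$ and $\alpha'^\top x$. Since $1+\|\beta\|_1\leq(1+\|\alpha\|_1)(1+\|\alpha'\|_1)$, size is submultiplicative. Finally, a polynomial of degree at most $\Delta$ is a combination of at most $(n+1)^\Delta$ parities of at most $\Delta$ variables, with coefficients bounded by $\|f\|_\infty$.
\end{proof}

The next statement is a version of the simulations in~\cite{Martens,GHY,GZY}. We include the short proof.

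\begin{proposition}\label{prop:simulate}
Let $\size(f)<S$, $S\geq n$, and $0<\delta<1$. Then $f$ is uniformly within $\delta$ of a function of the form on the right side of~\eqref{eq:rbm}, with $m\leq2S$ and with parameters bounded by a polynomial in $S$ and $\log(1/\delta)$.
\end{proposition}

\begin{proof}
Put $T=\log(2S/\delta)$ and take a representation of $f$ witnessing $\size(f)<S$. Consider one term $\psi(\alpha^\top x)$. Let $M=\|\psi\|_\infty$, and let $I$ be an interval of $1+\|\alpha\|_1$ integers containing the values of $\alpha^\top x$. The function $G(s)=\psi(s)+(2M+T)s^2$ has second differences
\[
\omega_t=G(t+1)-2G(t)+G(t-1)\in[2T,\,8M+2T].
\]
On $I$, it is the sum of an affine function and $\sum_{t\in I}\omega_t[s-t]_+$. For $s\in I$, the latter sum is within $|I|e^{-T}$ of $\sum_{t\in I}\soft(\omega_t(s-t))-\log2$.

Adding over the terms, we find that $f$ is within $Se^{-T}$ of a sum of at most $S$ soft-plus units and a quadratic polynomial. Write this polynomial as $\text{const}+\sum_ix_i\beta_i(x)$ with affine $\beta_i$, and put $T'=T+\max_i\|\beta_i\|_\infty$. Then
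\[
x_i\beta_i(x)=[\beta_i(x)+T'(2x_i-1)]_+-T'x_i .
\]
The expression in brackets has absolute value at least $T$. So $n$ more soft-plus units represent the quadratic part, up to an affine function and an error $ne^{-T}$. All parameters are polynomially bounded in $S$ and $T$, and the total error is at most $(S+n)e^{-T}\leq\delta$.
\end{proof}

Now fix $p\in\Mcal_{n,k}$ and $0<\epsilon\leq\frac12$. Put
\[
N=\lceil\gamma_0(nk/\epsilon)^2\rceil,\qquad L=\log N,\qquad K=(n+1)(L+1).
\]
Here $\gamma_0$ is a large absolute constant, so we may assume throughout that $L$ is large.

We regularize $p$ as follows. Replace each mixture weight $\lambda$ by $(1-k/N)\lambda+1/N$. Replace each one-variable marginal probability $\theta$ of each component by $(1-2/N)\theta+1/N$. Then round the logarithms of all these numbers down to multiples of $1/N$. The result is a positive function
\[
P=\sum_{j\in[k]}e^{\ell_j}=\sum_{j\in[k]}\lambda_j\mu_j .
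\]
Each $N\ell_j$ is affine with integer coefficients, and the slopes of $\ell_j$ are at most $L+1$ in absolute value. Each $\mu_j$ is a product distribution, and $e^{\ell_j}=\lambda_j\mu_j$. The weights $\lambda_j$ and the marginal probabilities of the $\mu_j$ are at least $1/(2N)$. Since $P\geq(1-k/N)(1-2/N)^ne^{-(n+1)/N}p$, we have
\begin{equation}\label{eq:P}
\sum_xP(x)\leq1,\qquad p\leq e^{\epsilon/4}P,\qquad -K\leq\ell_j\leq\log P\leq0 .
\end{equation}
Under the additional hypothesis of Theorem~\ref{thm:main}, also $P\leq(1+\frac{nk}{\epsilon N})^{n+1}p\leq e^{\epsilon/4}p$.

\section{Local and global approximation}\label{sec:approx}

This section constructs a function of size $\exp(O(L^{27}))$ that approximates $\log P$ from below. We first work under a single product distribution and then join the local approximations.

\subsection{Reciprocals of mixtures}\label{sec:reciprocals}

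The posterior probability of component $c$ is $1/\sum_je^{\ell_j-\ell_c}$. We show that functions of this form are close to polynomials of low degree when the exponents have small variance. The number of terms enters only as a factor in the error. The statement is analogous to the theorem of Linial, Mansour, and Nisan~\cite{LMN}, and Lemma~\ref{lem:switch} below takes the place of the switching lemma~\cite{Hastad}.

\begin{proposition}\label{prop:reciprocal}
Let $Q$ be a strictly positive product distribution and let $\Lambda\geq1$. Let $a_1,\dots,a_r$ be affine functions with slopes $a_{j,i}\in[-\Lambda,\Lambda]$ and $\Var_Qa_j\leq V$. Suppose that $Y=\sum_j\beta_je^{a_j}$, with $\beta_j\geq0$, satisfies $Y\geq1$ on the cube. For an integer $d\geq1$, let $h$ be the orthogonal projection of $1/Y$ in $L^2(Q)$ onto the polynomials of degree at most
\[
\Delta=\lceil48d^2(2V+d\Lambda^2)\rceil .
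\]
Then $\E_Q(h-1/Y)^2\leq re^{-d}$ and $\|h\|_\infty\leq(2n+1)^\Delta$.
\end{proposition}

We use the following notation. The point $x^{S\leftarrow\sigma}$ is $x$ with the coordinates in $S$ set to $\sigma$, and $x\oplus J$ is $x$ with the coordinates in $J$ flipped. Put $F=1/Y$, $\partial_iF(x)=F(x^{i\leftarrow1})-F(x^{i\leftarrow0})$, $\partial_S=\prod_{i\in S}\partial_i$, and
\[
\Pi_T(x)=\sum_j\frac{\beta_je^{a_j(x)}}{Y(x)}\prod_{i\in T}|a_{j,i}| .
\]

\begin{lemma}\label{lem:switch}
For every non-empty $S\subseteq[n]$ and every $x$,
\[
|\partial_SF(x)|\leq\sum_{\sigma\in\{0,1\}^S}\ \sum_{(T_t,J_t)_t}\ \prod_{t=1}^s\Pi_{T_t}\big(x^{S\leftarrow\sigma}\oplus J_1\oplus\dots\oplus J_{t-1}\big).
\]
The inner sum runs over the ordered partitions $(T_1,\dots,T_s)$ of $S$ into any number of non-empty sets, and over all subsets $J_t\subseteq T_t$.
\end{lemma}

\begin{proof}
Let $v$ range over the face of points that agree with $x$ outside $S$. Let $\sigma_j\in\{0,1\}^S$ maximize $a_j$ on this face, and let $M_j$ be the corresponding value of $\beta_je^{a_j}$. With $\rho_{j,i}=1-e^{-|a_{j,i}|}\leq|a_{j,i}|$, we have
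\[
\beta_je^{a_j(v)}=M_j\prod_{i\in S}\big(1-\rho_{j,i}+\rho_{j,i}\one[v_i=\sigma_{j,i}]\big).
\]
Expanding the products gives
\[
Y(v)=\sum_{T\subseteq S}\sum_{\sigma\in\{0,1\}^T}\nu_{T,\sigma}\one[v_T=\sigma],\qquad\nu_{T,\sigma}\geq0 .
\]
The index $j$ contributes to $\nu_{T,\sigma}$ only if $\sigma$ is the restriction of $\sigma_j$ to $T$. It then contributes $M_j\prod_{i\in T}\rho_{j,i}\prod_{i\in S\setminus T}(1-\rho_{j,i})$. This is at most $\beta_je^{a_j(v)}\prod_{i\in T}|a_{j,i}|$ for every $v$ with $v_T=\sigma$. Let $\nu$ be the sum of all $\nu_{T,\sigma}$. Then $\nu\geq Y(v)$ on the face, so
\[
\nu_{T,\sigma}/\nu\leq\min_{v\colon v_T=\sigma}\Pi_T(v).
\]
On the face we also have the identity
\[
\nu F=1+(\nu-Y)F=1+\sum_{T\neq\emptyset}\sum_\sigma\nu_{T,\sigma}\one[v_T\neq\sigma]\,F .
\]
Applying $\partial_S$ yields
\[
|\partial_SF(x)|\leq\sum_{\emptyset\neq T\subseteq S}\ \sum_{\sigma,\xi\in\{0,1\}^T}\Big(\min_{v\colon v_T=\sigma}\Pi_T(v)\Big)\,\big|\partial_{S\setminus T}F(x^{T\leftarrow\xi})\big| .
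\]
Iterate this inequality until no derivative is left, and use $|F|\leq1$. The resulting terms are indexed by an ordered partition $(T_1,\dots,T_s)$ and by $\sigma,\xi\in\{0,1\}^S$. Bound the $t$-th minimum by the value at the point that equals $\xi$ on $T_1\cup\dots\cup T_{t-1}$ and $\sigma$ on the rest of $S$. The claim follows with $J_t=\{i\in T_t\colon\xi_i\neq\sigma_i\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reciprocal}]
Let $Q_i$ be the marginals of $Q$, and let $\E_i$ average over coordinate $i$. Consider the orthogonal decomposition $F=\sum_TF_T$, where $F_T=\prod_{i\in T}(\mathrm{id}-\E_i)\prod_{i\notin T}\E_i\,F$. Then $h=\sum_{|T|\leq\Delta}F_T$ and $\|F_T\|_\infty\leq2^{|T|}$, which gives the bound on $\|h\|_\infty$. Each $F_T$ is a multiple of $\prod_{i\in T}(x_i-Q_i(1))$, so
\[
I_d:=\sum_T\binom{|T|}{d}\E_QF_T^2=\sum_{|S|=d}\ \prod_{i\in S}Q_i(0)Q_i(1)\ \E_Q(\partial_SF)^2 .
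\]
Put $\kappa_S(x)=\prod_{i\in S}Q_i(1-x_i)$. For any function $G$,
\[
\prod_{i\in S}Q_i(0)Q_i(1)\ \E_Q\sum_{\sigma\in\{0,1\}^S}G(x^{S\leftarrow\sigma})=\E_Q[\kappa_SG].
\]
For $|S|=d$, the sum in Lemma~\ref{lem:switch} has at most $(4d)^d$ terms. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:Id}
I_d\leq(4d)^d\,\E_Q\sum_{(T_t,J_t)_t}\prod_t\kappa_{T_t}(x)\,\Pi_{T_t}(x\oplus J_1\oplus\dots\oplus J_{t-1})^2 .
\end{equation}
Here the $T_t$ are disjoint non-empty subsets of $[n]$ of total cardinality $d$, and $J_t\subseteq T_t$.

Let $X_j(x)=\sum_iQ_i(1-x_i)a_{j,i}^2$. By Jensen's inequality, for all points $x,v$ and all $l\geq1$,
\[
\sum_{|T|=l}\kappa_T(x)\Pi_T(v)^2\leq\max_jX_j(x)^l .
\]
In~\eqref{eq:Id}, fix the cardinalities of the $T_t$, for which there are at most $2^d$ choices. Then sum over the pairs $(T_t,J_t)$ from the last to the first. This gives $I_d\leq(16d)^d\sum_j\E_QX_j^d$.

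Each $X=X_j$ is a sum of independent variables with values in $[0,\Lambda^2]$, and $\E X=2\Var_Qa_j\leq2V$. Expanding one factor and using independence, we get
\[
\E(X+z)^l\leq(\E X+z)\,\E(X+z+\Lambda^2)^{l-1}\qquad(z\geq0,\ l\geq1).
\]
Hence $\E X^d\leq(2V+d\Lambda^2)^d$. Finally,
\[
\E_Q(F-h)^2\leq(d/\Delta)^dI_d\leq r\big(16d^2(2V+d\Lambda^2)/\Delta\big)^d\leq re^{-d}.\qedhere
\]
\end{proof}

\subsection{Near ties}\label{sec:ties}

We will test whether any of several linear statistics is large. A low-degree polynomial in threshold functions can do this when only a few of the statistics are close to the largest one. The next lemma arranges for this to hold with very high probability. Put
\[
\eta=\frac1{40L},\qquad R=\frac{L^5}{\eta^2}=O(L^7).
\]
Let $Q$ be a product distribution and let $s$ be affine with slopes in $[-1,1]$. Since $e^y\leq1+y+y^2$ for $|y|\leq1$, we have
\begin{equation}\label{eq:mgf}
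\log\E_Qe^{t(s-\E_Qs)}\leq t^2\Var_Qs\qquad(|t|\leq1).
\end{equation}

\begin{lemma}\label{lem:ties}
Let $s_1,\dots,s_{2k}$ be affine functions with slopes in $[-1,1]$. Assume that
\begin{equation}\label{eq:selfbound}
\max_a\Var_Qs_a\leq\max_a\E_Qs_a\qquad\text{for every product distribution }Q.
\end{equation}
For each integer $u\geq1$ there are numbers $\rho_a\in[1,2]$ and a positive integer $r=O(uL)$ with the following property. Put $y_a=\rho_a(R+s_a)$. Outside a set of $P$-mass at most $\exp(-uL^5/2)$, at most $r$ indices $a$ satisfy
\[
y_a(x)\geq\frac1{1+\eta}\max_{a'}y_{a'}(x).
\]
\end{lemma}

\begin{proof}
We first show that the vector $(s_a(x))_a$ is usually close to one of a few fixed vectors. The argument is by penalized maximum likelihood, in the spirit of~\cite{BC}. Fix a component $Q=\mu_j$. For $\alpha\in\Z^{2k}$, let $Q_\alpha$ be the product distribution proportional to $Q\exp(\eta\sum_a\alpha_as_a)$. For each $x$ choose a maximizer $\alpha(x)$ of
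\[
\log Q_\alpha(x)-L^5\|\alpha\|_1 .
\]
A maximizer exists because $\log Q_\alpha(x)\leq0$. If $\alpha(x)=\alpha$, comparison with the zero vector gives $Q(x)\leq e^{-L^5\|\alpha\|_1}Q_\alpha(x)$. At most $(4k)^l$ vectors $\alpha$ have $\|\alpha\|_1=l$, so
\begin{equation}\label{eq:tail}
Q\{x\colon\|\alpha(x)\|_1>u\}\leq\sum_{l>u}(4ke^{-L^5})^l\leq\exp(-uL^5/2).
\end{equation}
For $\alpha=\alpha(x)$, put $z_a=\E_{Q_\alpha}s_a$ and $M=\max_az_a$. By~\eqref{eq:selfbound}, $M\geq0$. Changing one entry of $\alpha$ by $\pm1$ cannot increase the penalized likelihood. Therefore
\[
\pm\eta(s_a(x)-z_a)-\log\E_{Q_\alpha}e^{\pm\eta(s_a-z_a)}\leq L^5 .
\]
With~\eqref{eq:mgf} and~\eqref{eq:selfbound}, this implies
\begin{equation}\label{eq:net}
|s_a(x)-z_a|\leq\eta(R+M)\qquad\text{for all }a.
\end{equation}
Let $\Ncal$ be the set of mean vectors $z$ arising from all $j\in[k]$ and all $\|\alpha\|_1\leq u$. Then $|\Ncal|\leq k(4k+1)^u$. By~\eqref{eq:tail}, every $x$ outside a set of $P$-mass at most $\exp(-uL^5/2)$ satisfies~\eqref{eq:net} for some $z\in\Ncal$.

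Next we break ties on $\Ncal$, using exponential shifts as in~\cite{MPX}. Let $\rho_a=e^{g_a}$, where the $g_a$ are independent exponential variables of mean $10\eta$. Let $r=\lceil\log_2(4|\Ncal|)\rceil$. Fix $z\in\Ncal$, and consider the numbers $\log(R+z_a)+g_a$ for those $a$ with $R+z_a>0$. If more than $r$ of them are within $6\eta$ of the largest, then each of the $r$ largest is at most $\tau+6\eta$, where $\tau$ is the $(r+1)$-st largest.

Condition on the set of indices of the $r$ largest numbers and on the values of all the others. The $r$ largest are then independent, each conditioned to exceed $\tau$. By memorylessness, each exceeds $\tau+6\eta$ with probability at least $e^{-0.6}>\frac12$. So the event in question has probability at most $2^{-r}$. Also, some $\rho_a$ exceeds $2$ with probability at most $2k\cdot2^{-4L}\leq\frac14$. Since $-\log(1-5\eta)\leq6\eta$, a union bound gives $\rho_a\in[1,2]$ with the following property. For every $z\in\Ncal$, at most $r$ of the numbers $\zeta_a=\rho_a(R+z_a)$ are at least $(1-5\eta)\zeta^*$, where $\zeta^*=\max_a\zeta_a$.

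Let $x$ satisfy~\eqref{eq:net} with $z\in\Ncal$. Since $\zeta^*\geq R+M$, we have $|y_a(x)-\zeta_a|\leq2\eta\zeta^*$ for all $a$. If $y_a(x)\geq\max_{a'}y_{a'}(x)/(1+\eta)$, then
\[
\zeta_a\geq\frac{1-2\eta}{1+\eta}\,\zeta^*-2\eta\zeta^*\geq(1-5\eta)\zeta^* .
\]
This holds for at most $r$ indices.
\end{proof}

\subsection{Windows}\label{sec:windows}

Fix a component $c\in[k]$. Put $a_j=\ell_j-\ell_c$ and $V_j=\Var_{\mu_c}a_j$. The slopes $a_{j,i}$ lie in $[-3L,3L]$. We construct a set $A$, the \emph{window} of $c$, which carries almost all of $\mu_c$ and on which the components with large $V_j$ are negligible. We also construct a test $U$ for membership in $A$ and a function $E$ that reports its failures.

\begin{proposition}\label{prop:window}
For each integer $u\geq1$ there are a set $A\subseteq\{0,1\}^n$ and non-negative integer-valued functions $U,E$ of size $\exp(O(uL^4))$ such that:
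\begin{enumerate}
\item $\mu_c(A)\geq1-2ke^{-R/2}$, and $a_j\leq83RL-V_j/(4L)$ on $A$ for all $j$.
\item If $E(x)=0$, then $U(x)=\one_A(x)$.
\item The set $\{E\neq0\}$ has $P$-mass at most $\exp(-uL^5/2)$.
\end{enumerate}
\end{proposition}

As $u$ increases, the failure probability decreases faster than the size grows, while the bounds in item~1 stay the same. Item~3 concerns the whole mixture $P$, including the components far from $\mu_c$.

\begin{proof}
Let $x^*$ be a most likely state of $\mu_c$, and put $\sigma_j=3L+\sqrt{8V_j/R}$. For $j\in[k]$ define
\[
s_j=\frac{a_j-\E_{\mu_c}a_j}{\sigma_j},\qquad s_{k+j}=\sum_i\frac{a_{j,i}^2}{\sigma_j^2}\,\one[x_i\neq x_i^*].
\]
These functions have slopes in $[-1,1]$. Since the $Na_{j,i}$ are integers, they are ridge functions whose directions have $\ell_1$-norm at most $N^4$. Under any product distribution $Q$, both $s_j$ and $s_{k+j}$ have variance at most $\E_Qs_{k+j}$. So~\eqref{eq:selfbound} holds. Take $y_a$ and $r$ from Lemma~\ref{lem:ties}, and let
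\[
A=\{x\colon y_a(x)<4R\text{ for all }a\}.
\]
Then $\{\max_as_a<R\}\subseteq A\subseteq\{\max_as_a<3R\}$.

We have $\E_{\mu_c}s_{k+j}\leq2V_j/\sigma_j^2\leq R/4$. So under $\mu_c$ every $s_a$ has mean and variance at most $R/4$. By~\eqref{eq:mgf} with $t=1$, $\mu_c\{s_a\geq R\}\leq e^{-R/2}$. This proves the first part of item~1.

For the second part, use the inequality $e^y-1-y\geq y^2/(2+\Lambda)$, valid for $\Lambda\geq0$ and $y\geq-\Lambda$. Apply it with $\Lambda=\log(2N)$ to the log-ratios of the marginals of $\mu_j$ and $\mu_c$. Taking expectations under $\mu_c$ and summing over the coordinates gives $D(\mu_c\|\mu_j)\geq V_j/(2L)$. Hence
\[
\E_{\mu_c}a_j=\log(\lambda_j/\lambda_c)-D(\mu_c\|\mu_j)\leq2L-V_j/(2L).
\]
Since $\sqrt{72RV_j}\leq72RL+V_j/(4L)$, on $A$ we obtain
\[
a_j\leq2L-\frac{V_j}{2L}+9RL+\sqrt{72RV_j}\leq83RL-\frac{V_j}{4L}.
\]

To define $U$ and $E$, put $\theta_l=4R(1+\eta)^l$. As $y_a\leq2(R+n)$, there is an $H=O(L^2)$ such that $y_a<\theta_{H+1}$ everywhere, for all $a$. Let
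\[
\nu_l(x)=\sum_a\one[y_a(x)\geq\theta_l],\qquad G(t)=\prod_{i=1}^r(1-t/i)^2 .
\]
We have $G(0)=1$ and $G(1)=\dots=G(r)=0$. For integers $t>r$, the value $G(t)=\binom{t-1}{r}^2$ is a positive integer. Set
\[
U=\prod_{l=0}^HG(\nu_l),\qquad E=\sum_{l=0}^H\nu_l\prod_{l'=l}^HG(\nu_{l'}).
\]
Each $\nu_l$ has size $N^{O(1)}$. By Lemma~\ref{lem:size}, $U$ and $E$ have size $N^{O(rH)}=\exp(O(uL^4))$.

If $x\in A$, all $\nu_l(x)$ vanish, so $U(x)=1$ and $E(x)=0$. Otherwise let $l$ be the largest index with $\nu_l(x)\geq1$. If $\nu_l(x)\leq r$, then $U(x)=E(x)=0$. If $\nu_l(x)>r$, then $E(x)\geq1$. This proves item~2. In the last case, more than $r$ indices satisfy $y_a(x)\geq\theta_l>\max_{a'}y_{a'}(x)/(1+\eta)$. So item~3 follows from Lemma~\ref{lem:ties}.
\end{proof}

\subsection{Minorants of log-probabilities}\label{sec:minorants}

\begin{theorem}\label{thm:minorant}
There is a function $\Phi$ of size $\exp(O(L^{27}))$ such that $\Phi\leq\log P$ everywhere and
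\[
\sum_xP(x)\big(\log P(x)-\Phi(x)\big)\leq1/N .
\]
\end{theorem}

For each $c$, let $A_c,U_c,E_c$ be given by Proposition~\ref{prop:window} with $u=\lceil L^{23}\rceil$. We divide $K+\log P$ among the components according to their posterior probabilities:
\[
\varphi_c=\frac{e^{\ell_c}}{P}\,(K+\log P),\qquad0\leq\varphi_c\leq K,\qquad\sum_c\varphi_c=K+\log P .
\]
The proof of the theorem uses the following local statement.

\begin{lemma}\label{lem:local}
Let $b=100RL$. For each $c$ there is a function $f_c$ of size $\exp(O(L^{27}))$ such that $f_c\leq\varphi_c$ on $A_c$ and
\[
\sum_{x\in A_c}P(x)\big(\varphi_c(x)-f_c(x)\big)\leq18e^{-2b}.
\]
\end{lemma}

\begin{proof}
Note that $b=O(L^8)$. Keep the notation $a_j,V_j$ of Section~\ref{sec:windows}, and let $J=\{j\colon V_j\leq16Lb\}$. This set contains $c$, because $a_c=0$. Put
\[
Z=\sum_{j\in[k]}e^{a_j}=Pe^{-\ell_c},\qquad Z'=\sum_{j\in J}e^{a_j},\qquad\bar Z=\sum_{j\in[k]}\min\{e^{a_j},e^b\}.
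\]
We have $Z'\geq1$ everywhere. By item~1 of Proposition~\ref{prop:window},
\begin{equation}\label{eq:onA}
1\leq Z=\bar Z\leq e^b\quad\text{and}\quad0\leq Z-Z'\leq e^{-3b}\qquad\text{on }A_c .
\end{equation}
For $t\in[0,1]$ let $Y_t(z)=z(1-t+tz)$. Since $\int_0^1(z-1)/(1-t+tz)\,dt=\log z$,
\begin{equation}\label{eq:phi}
\varphi_c=\frac{K+\ell_c+\log Z}{Z}=\frac{K+\ell_c}{Y_0(Z)}+(Z-1)\int_0^1\frac{dt}{Y_t(Z)} .
\end{equation}

The function $Y_t(Z')\geq1$ is a non-negative combination of the at most $k^2$ functions $e^{a_j+a_{j'}}$ with $j,j'\in J$. Their exponents have slopes in $[-6L,6L]$ and $\mu_c$-variance at most $64Lb$. Apply Proposition~\ref{prop:reciprocal} with $Q=\mu_c$ and $d=\lceil7b\rceil$. We obtain polynomials $h_t$, depending continuously on $t$, of degree at most $\Delta=O(b^3L^2)=O(L^{26})$. They satisfy $\|h_t\|_\infty\leq(2n+1)^\Delta$ and
\[
\E_{\mu_c}\big(h_t-1/Y_t(Z')\big)^2\leq k^2e^{-7b}\leq e^{-6b}.
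\]
The function $1/Y_t$ is $2$-Lipschitz on $[1,\infty)$. So~\eqref{eq:onA} and the triangle inequality give
\begin{equation}\label{eq:L2}
\E_{\mu_c}\big[\one_{A_c}\big(h_t-1/Y_t(Z)\big)^2\big]\leq9e^{-6b}.
\end{equation}

We now replace the reciprocals in~\eqref{eq:phi} by quadratic minorants:
\[
f_c=(K+\ell_c)\big(2h_0-h_0^2Y_0(\bar Z)\big)+(\bar Z-1)\int_0^1\big(2h_t-h_t^2Y_t(\bar Z)\big)\,dt .
\]
Since $1/Y-(2h-h^2Y)=Y(h-1/Y)^2$, on $A_c$ we have
\[
0\leq\varphi_c-f_c\leq Ke^b\big(h_0-1/Y_0(Z)\big)^2+e^{3b}\int_0^1\big(h_t-1/Y_t(Z)\big)^2dt .
\]
Also $P=Z\lambda_c\mu_c\leq e^b\mu_c$ on $A_c$, and $K\leq e^{2b}$. By~\eqref{eq:L2}, the sum in the statement is at most $e^b\cdot2e^{3b}\cdot9e^{-6b}=18e^{-2b}$.

The function $\bar Z$ is a sum of $k$ ridge functions and has size $N^{O(1)}e^b$. The function $f_c$ is a cubic polynomial in $\bar Z$. Its coefficients are polynomials in $x$ of degree at most $2\Delta+1$, bounded on the cube by $\exp(O(\Delta L))$. Lemma~\ref{lem:size} gives $\size(f_c)\leq\exp(O(L^{27}))$.
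\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minorant}]
Let $M=\max_c\|U_cf_c\|_\infty$ and
\[
\Phi=-K+\sum_{c\in[k]}(U_cf_c-ME_c).
\]
The functions $U_c$, $E_c$, and $f_c$ have size $\exp(O(L^{27}))$. By Lemma~\ref{lem:size}, the same bound holds for $M$ and for the size of $\Phi$. We have $\log P-\Phi=\sum_c\delta_c$, where $\delta_c=\varphi_c-U_cf_c+ME_c$. We estimate $\delta_c$ on three sets.
\begin{itemize}
\item Where $E_c=0$ and $x\in A_c$, we have $\delta_c=\varphi_c-f_c\geq0$. These points contribute at most $18e^{-2b}$ to $\sum_xP\delta_c$.
\item Where $E_c=0$ and $x\notin A_c$, we have $\delta_c=\varphi_c\geq0$ and $P\delta_c\leq K\mu_c$. These points contribute at most $2kKe^{-R/2}$.
\item Where $E_c\geq1$, the choice of $M$ gives $0\leq\delta_c\leq\exp(O(L^{27}))$. These points contribute at most $\exp(O(L^{27})-L^{28}/2)$.
\end{itemize}
Thus $\Phi\leq\log P$. Since $L$ is large, the sum of the contributions over all $c$ is at most $1/N$.
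\end{proof}

\section{Relative approximation power}\label{sec:relative}

\subsection{When does an RBM approximate a mixture of products?}

Because $\Phi$ lies below $\log P$, normalization cannot decrease $e^\Phi$. This turns Theorem~\ref{thm:minorant} into a divergence bound.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:simulate} to $\Phi$ with $\delta=\epsilon/8$, exponentiate, and normalize. This gives an RBM distribution $q$ whose number of hidden units and whose parameters are at most $\exp(O(L^{27}))$. Here $L=O(\log(nk/\epsilon))$. With $\Sigma=\sum_xe^{\Phi(x)}$, we have
\[
e^{-\epsilon/4}e^\Phi/\Sigma\leq q\leq e^{\epsilon/4}e^\Phi/\Sigma .
\]
Since $\Sigma\leq\sum_xP(x)\leq1$, it follows that $\log q\geq\Phi-\epsilon/4$. By~\eqref{eq:P} and Theorem~\ref{thm:minorant},
\[
D(p\|q)\leq\E_p\log(p/P)+\E_p(\log P-\Phi)+\frac\epsilon4\leq\frac\epsilon2+\frac{e^{\epsilon/4}}N\leq\epsilon .
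\]
The inequality $e^{-y}\geq1-y$ gives $\Sigma\geq\sum_xP(x)-1/N\geq e^{-\epsilon/4}-1/N\geq e^{-\epsilon/2}$. Hence $q\leq e^{3\epsilon/4}P$. Under the additional hypothesis, $P\leq e^{\epsilon/4}p$, and so $q\leq e^\epsilon p$.
\end{proof}

\subsection{How large does the RBM have to be?}

The hard mixtures for Theorem~\ref{thm:lower} are built from small copies of the inner product function, whose relevance to RBMs was shown in~\cite{Martens}. Composing with such blocks is a standard way of obtaining lower bounds from polynomial degree; compare~\cite{Sherstov}.

Let $d,w\geq1$. Divide $n=d(2w+2)$ variables into $d$ blocks $(y_{j,0},\dots,y_{j,w},z_{j,0},\dots,z_{j,w})$, and put
\[
t_j=\Big(y_{j,0}+z_{j,0}+\sum_{i=1}^wy_{j,i}z_{j,i}\Big)\bmod2,\qquad p_{d,w}=\frac{1+t_1+\dots+t_d}{2^n(1+d/2)} .
\]
Each $t_j$ is a sum of $2^{2w+1}$ indicator functions of subcubes. So $p_{d,w}\in\Mcal_{n,k}$ with $k=1+d\,2^{2w+1}$. In this subsection, $\E$ without a subscript refers to the uniform distribution, under which the $t_j$ are independent and unbiased. Put $\chi_S=\prod_{j\in S}(-1)^{t_j}$.

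\begin{lemma}\label{lem:corr}
Every RBM distribution $q$ satisfies $|\E[\chi_S\log q]|\leq2^{-w|S|/2}\|W\|_1$ for all non-empty $S\subseteq[d]$.
\end{lemma}

\begin{proof}
Averaging over $y_{j,0}$ or $z_{j,0}$ for some $j\in S$ shows that $\chi_S$ is orthogonal to all functions of $z$ alone and to all functions of $y$ alone. In particular, it is orthogonal to affine functions. Now fix all variables except the $y_{j,i}$ and $z_{j,i}$ with $j\in S$ and $i\geq1$. Then $\chi_S$ is a Hadamard matrix of order $2^{w|S|}$, with spectral norm $2^{w|S|/2}$. Hence $|\E[\chi_Sf(y)g(z)]|\leq2^{-w|S|/2}$ whenever $|f|,|g|\leq1$.

Write the input of a hidden unit as $\alpha(y)+\beta(z)$. Then
\[
\soft(\alpha(y)+\beta(z))=\soft(\min\alpha+\beta(z))+\int_{\min\alpha}^{\max\alpha}\one[\alpha(y)>\tau]\,\soft'(\tau+\beta(z))\,d\tau .
\]
The first term depends only on $z$. We have $0\leq\soft'\leq1$, and the length of the interval is at most the $\ell_1$-norm of the weights of the unit. Summing over the hidden units proves the claim.
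\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $p=p_{d,w}$ and $\chi=\chi_{[d]}$. We use $\log(1+s)=\int_0^\infty e^{-v}(1-e^{-sv})\,dv/v$ and $(1-e^{-v})/v\geq e^{-v}$ to obtain
\[
|\E[\chi\log p]|=2^{-d}\int_0^\infty e^{-v}(1-e^{-v})^d\,\frac{dv}v\geq\frac{2^{-d}}{d(d+1)}\geq\frac{4^{-d}}2 .
\]
Suppose that $D(p\|q)\leq\epsilon:=2^{-6d-8}$. By Pinsker's inequality,
\[
\E_p|\log(p/q)|\leq D(p\|q)+\|p-q\|_1\leq3\sqrt\epsilon .
\]
The uniform distribution is at most $(1+d/2)p\leq2^dp$. So $|\E[\chi\log(p/q)]|\leq3\cdot2^d\sqrt\epsilon\leq4^{-d}/4$. Lemma~\ref{lem:corr} now gives
\[
\|W\|_1\geq2^{wd/2-2d-2}.
\]
For $w=d$ we have $nk/\epsilon=2^{O(d)}$, which proves item~1.

For item~2 take $w=2\lceil\log_2(2d)\rceil$, so that $n\leq k=O(d^5)$. Suppose that $\|\log q-\log p\|_\infty\leq\frac1{10}$. The conditional expectation of $\log q$ given $t=(t_1,\dots,t_d)$ is, up to an additive constant, within $\frac1{10}$ of $\log(1+\sum_jt_j)$. By Lemma~\ref{lem:corr}, its Fourier coefficient at $S\neq\emptyset$ is at most $(2d)^{-|S|}\|W\|_1$ in absolute value. So its terms of degree greater than $\Delta$ add up to at most $2^{-\Delta}\|W\|_1$. Let $\Delta\geq0$ be the least integer for which this is at most $\frac1{10}$.

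Truncating and averaging over permutations of $t$ gives a univariate polynomial $g$ of degree at most $\Delta$, with $|g(s)-\log(1+s)|\leq\frac15$ for $s=0,\dots,d$. In particular $g(1)-g(0)\geq\frac14$. We use the following form of Markov's inequality, due to Ehlich and Zeller and to Rivlin and Cheney; see~\cite{NS}. If $g(0),\dots,g(d)$ lie in an interval of length $l$, and $|g'|\geq a$ somewhere in $[0,d]$, then $\deg g\geq\sqrt{ad/(a+l)}$. It follows that $\Delta=\Omega(\sqrt{d/\log d})$. Hence $\|W\|_1\geq2^{\Delta-1}/10\geq\exp(k^{\Omega(1)})$ for large $d$.
\end{proof}

\subsection{When does a mixture of products approximate an RBM?}

For comparison, we record that the exponential separation of~\cite{MM} persists when errors are allowed. The argument is standard and goes back to Wyner's common information~\cite{Wyner}.

\begin{proposition}\label{prop:converse}
There is a constant $\iota>0$ with the following property. For each $m$ there is a $q\in\RBM_{2m,m}$, with all parameters in $\{0,1\}$, such that $D(q\|p)\geq\iota m-\log k$ for all $p\in\Mcal_{2m,k}$.
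\end{proposition}

\begin{proof}
Let $q(y,z)\propto\prod_{j\in[m]}(1+e^{y_j+z_j})$. The pairs $(y_j,z_j)$ are independent and have the same mutual information $\iota>0$. We may assume that $p$ is strictly positive. Extend $p$ by its hidden variable $h\in[k]$, and extend $q$ using the same conditional distribution of $h$ given $(y,z)$. This does not change the divergence. Under $p$, the vectors $y$ and $z$ are independent given $h$. Hence
\[
D(q\|p)\geq I_q(y;z\,|\,h)\geq I_q(y;z)-\log k=\iota m-\log k .\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}

As approximators, mixtures of products and products of mixtures are not on an equal footing. Passing from an RBM to a mixture can cost an exponential number of parameters, even at a large error. Passing from a mixture to an RBM costs at most a quasi-polynomial number, even at an inverse polynomial error. In this sense a distributed representation loses little on the distributions for which a single hidden cause is the natural description.

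The result also limits what depth can achieve behind a narrow layer. In a deep belief network or a deep Boltzmann machine, the visible units are independent given the first hidden layer. If that layer has $t$ units, the visible distribution lies in $\Mcal_{n,2^t}$. For $t$ polylogarithmic in $n$, one hidden layer of quasi-polynomial size therefore approximates the whole network, however large the deeper layers are.

Several questions remain open:
\begin{itemize}
\item What is the optimal exponent in Theorem~\ref{thm:main}? Our results place it between $2$ and $27$.
\item For fixed $\epsilon$, do $\operatorname{poly}(n,k)$ hidden units suffice? The first item of Theorem~\ref{thm:lower} uses accuracies that tend to zero.
\item Does a superpolynomial lower bound hold for the number of hidden units alone, at inverse polynomial accuracy and with unrestricted weights?
\item Is there a bound of the form $\operatorname{poly}(n)\exp(\operatorname{polylog}(k/\epsilon))$?
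\end{itemize}

\end{document}
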